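# Product Assignment in Flexible Multilines with Random Demands: Exact Solution and the Price of No Demand Splitting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The single-stage multiline design problem with no demand splitting is strongly NP-hard. We study it when the $N$ demands are independent, have bounded densities and, like the processing times, lie in a fixed interval of positive numbers. For arbitrary processing times in that interval and arbitrary line and machine costs, we give an exact algorithm that runs in quasi-polynomial time with high probability.

We then take the processing times to be uniformly distributed and the demands to be identically distributed. When the ratio of line cost to machine cost is $(\gamma+o(1))\ln^2N/N$, the optimal cost exceeds the work content of the products by the cost of $(\kappa+o(1))\ln N$ machines. We determine $\kappa$ explicitly and approach it with a polynomial-time heuristic. With no line cost, demand splitting reduces this excess to a constant, whereas sequential assignment raises it to at least order $N^{1/3}$.

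---

A flexible multiline facility makes $N$ products on lines of identical parallel machines. Every product on a line is paced by the slowest product on that line. The designer pays for each line and each machine, and must keep the whole demand of a product on one line. Palekar and Raman (1993) prove that finding the cheapest design is strongly NP-hard, even when lines are free. Yet on their random test problems a heuristic comes within a few percent of the lower bounds, and it does so by moving products out of their natural order. This leaves two questions. Is the problem hard when the demands are not finely tuned? And how many machines does the prohibition of demand splitting really cost? We answer both questions under explicit probabilistic assumptions.

The models and the main results are stated in §1. In §2 we represent designs by the products that are out of order, and show how random demands remove idle capacity. Lower bounds are proved in §3 and matched by a heuristic in §4. The exact algorithm is given in §5, which depends only on §2. We discuss the limits of the results in §6.

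## 1 Introduction

We measure demand in units of the time available on one machine, and cost in units of the cost of one machine. The notation is as follows.

- $p_j$ = processing time of product $j$, indexed so that $p_1\ge\dots\ge p_N$, with $N\ge2$
- $d_j$ = demand of product $j$, and $d(S)=\sum_{j\in S}d_j$
- $F$ = cost of a line, $F\ge0$
- $V=\sum_jp_jd_j$ = work content of the products

The problem is

**FMD2**
$$Z=\min\ \sum_{S}\Big(F+\Big\lceil \max_{j\in S}p_j\cdot d(S)\Big\rceil\Big), \tag{1}$$

where the minimum is over all partitions of the products and the sum is over the parts. The slowest product of a part is its *pivot*. A solution is *sequential* if every part consists of consecutive products.

Let $LB1$ be the value of (1) with the ceilings removed. It is attained by a sequential solution and can be computed in $O(N^2)$ time (Palekar and Raman 1993, §3.1). Clearly $V\le LB1\le Z$. The version **FMD1**, in which demands may be split between lines, is polynomially solvable (Raman and Palekar 1993).

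We use two models. Both involve a known parameter $\rho\ge2$.

**Model A.** The cost $F$ and the processing times $p_j\in[1/\rho,\rho]$ are arbitrary. The demands are then drawn independently. Each has its own density, bounded by $\rho$ and supported on $[1/\rho,\rho]$.

**Model U.** The parameter $\rho$ is fixed. The processing times are the sorted values of $N$ independent uniform draws from a fixed subinterval of $[1/\rho,\rho]$ of length $\Delta>0$. The demands are independent of the processing times, and are independent copies of a fixed random variable $d$ with a density as in Model A. The cost $F$ may depend on $N$.

Model A includes any instance with data in a fixed positive range whose demands are perturbed, independently and uniformly, by a small fixed percentage. Model U is a continuous counterpart of the test problems of Palekar and Raman. Running times count arithmetic operations, comparisons and roundings on the data. "With high probability" means with probability tending to one as $N\to\infty$.

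**Theorem 1.** *In Model A there is a deterministic algorithm that always returns an optimal solution of* **FMD2** *and, with probability at least $1-1/N$, stops within*
$$N^{O(\rho^{10}\log^7(\rho N))}$$
*steps. The constant in the exponent is absolute.*

The running time is thus quasi-polynomial whenever $\rho$ is at most polylogarithmic in $N$.

To describe the optimal value in Model U, define for $\theta>0$
$$\Lambda(\theta)=\mathbb E\ln\big(2\sinh(\theta d/2)\big),\qquad H(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta).$$
Writing $z=e^{-\theta d}$, we have
$$\Lambda'(\theta)=\mathbb E\Big[\frac d2+\frac{dz}{1-z}\Big],\qquad H(\theta)=\mathbb E\Big[\frac{-z\ln z-(1-z)\ln(1-z)}{1-z}\Big]. \tag{2}$$
The function $\Lambda$ is increasing and strictly concave, and has a unique zero $\theta_*$. The function $H$ decreases continuously from $\infty$ to $0$. For $\gamma\ge0$ put
$$\kappa(\gamma)=\min_{\theta>0}\Big\{\Delta\frac{\Lambda'(\theta)}{H(\theta)}+\gamma H(\theta)\Big\}. \tag{3}$$
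Concavity gives $H(\theta)\le\theta_*\Lambda'(\theta)$, with equality at $\theta_*$. Hence $\kappa(0)=\Delta/\theta_*$.

**Theorem 2.** *In Model U, suppose that $NF/\ln^2N\to\gamma\in[0,\infty)$. Then*
$$\frac{Z-V}{\ln N}\longrightarrow\kappa(\gamma)$$
*in probability and in mean. For each $\varepsilon>0$ there is a randomized polynomial-time algorithm, with parameters depending on the model, whose expected cost is at most $\mathbb EV+(\kappa(\gamma)+\varepsilon)\ln N$ for large $N$.*

**Corollary 1.** *In Model U with $F=0$, the following hold with high probability.*

*i) The optimal value of* **FMD1** *is $V+O(1)$.*

*ii) The optimal value of* **FMD2** *is $V+(\Delta/\theta_*+o(1))\ln N$.*

*iii) Every sequential solution of* **FMD2** *costs $V+\Omega(N^{1/3})$.*

So in this model the prohibition of splitting costs $(\Delta/\theta_*+o(1))\ln N$ machines. As the demand distribution concentrates at a value $d_0$, the constant tends to $\Delta d_0/(2\ln\varphi)$, where $\varphi$ is the golden ratio. For larger line costs we prove upper bounds on $Z-LB1$ in §4.1.

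We know of no earlier probabilistic analysis of **FMD2**. The closest exact results concern random integer programs with a fixed number of constraints or machines (Dyer and Frieze 1989, 1992; Dey, Dubey and Molinaro 2021; Borst, Dadush and Mikulincer 2023). Their running times are exponential in that number. In **FMD2** the number of lines, each with its own capacity constraint, grows with $N$. The smoothed analyses of Beier and Vöcking (2006) and Röglin and Vöcking (2007) give polynomial bounds for problems that have pseudo-polynomial algorithms. For smoothed bin packing, Karger and Onak (2007) give approximation schemes. Coffman and Lueker (1991) survey wasted capacity in random packing, and Borgs, Chayes and Pittel (2001) locate the threshold for perfect two-way partitions.

Several of our tools are known. The density of random subset sums is established in Lueker (1998). Our Fourier proof of it is in the spirit of Hoberg and Rothvoss (2019) and Borst et al. Using such sums to repair slack follows Dyer and Frieze. The rounding argument of §5.2 is a variant of the isolation arguments of Beier and Vöcking. The change of measure in §4.3 is related to the planting method of Achlioptas and Coja-Oghlan (2008). The new ingredients are the structure of optimal designs (§5.1) and the matching bounds that determine $\kappa$.

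## 2 Problem Representation

### 2.1 Designs and Their Width

A *design* consists of cycle times $q_1\ge\dots\ge q_L$, chosen among the processing times, and a line $l(j)$ for each product such that $q_{l(j)}\ge p_j$. A line $l$ with total demand $D_l$ costs $F+\lceil q_lD_l\rceil$. Cost does not increase when we delete an empty line, lower a cycle time to that of the pivot, or merge lines with equal cycle times. The least cost of a design is therefore $Z$, and it is attained with distinct cycle times.

Write $\iota(y)=\lceil y\rceil-y$. The *idle capacity* of line $l$ is $\iota(q_lD_l)$, and $I$ denotes the total over all lines. The *workload* of the design is $\Phi=\sum_lq_lD_l$. Its *pacing loss* is $P=\Phi-V=\sum_jd_j(q_{l(j)}-p_j)$. Thus
$$\text{cost}=V+FL+P+I. \tag{4}$$

Suppose that the cycle times are distinct. The *home* of product $j$ is the fastest line that can take it, $h(j)=\max\{l:q_l\ge p_j\}$. Let
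$$\mathcal B_l=\{j:\ l(j)\le l<h(j)\},\qquad 0\le l\le L.$$
These products are moved backward across the boundary between lines $l$ and $l+1$. The *width* of the design is $\max_l|\mathcal B_l|$. A design of width zero is sequential.

**Lemma 1.** *A cheapest design among those of width at most $Y$ can be found in $N^{O(Y+1)}$ steps.*

PROOF: Form a graph with a node $(q,\mathcal B)$ for each processing time $q$ and each set $\mathcal B\subseteq\{j:p_j\le q\}$ of size at most $Y$. Add a sink $(0,\emptyset)$. For $q'<q$, put $\mathcal H=\{j:q'<p_j\le q\}$. Join $(q,\mathcal B)$ to $(q',\mathcal B')$ whenever $\mathcal B\subseteq\mathcal H\cup\mathcal B'$. This arc represents a line with cycle time $q$ and products $(\mathcal H\cup\mathcal B')\setminus\mathcal B$, and it has the cost of that line.

A design of width at most $Y$ gives a path through the nodes $(q_l,\mathcal B_{l-1})$. Conversely, consider a path from $(p_1,\emptyset)$ to the sink. Once a product enters the set $\mathcal B$, it stays there until its home line is reached. Hence each product is assigned exactly once, to its home or to a slower line, and the path is a design of width at most $Y$. A shortest path solves the problem. □

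### 2.2 Trimming Sets

Let $\|y\|$ be the distance from $y$ to the nearest integer. We use two elementary facts.

**Remark 1.** *In Model A, if $s\ge1/\rho$, then $sd_j$ modulo 1 has density at most $2\rho^2$.*

Indeed, $sd_j$ has density at most $\rho/s$, and each residue has at most $s\rho+1$ preimages in its support.

**Remark 2.** *Suppose that $X$ modulo 1 has density at most $D$, and let $\hat f(t)=\mathbb Ee^{2\pi itX}$ for integer $t$. Then $\sum_t|\hat f(t)|^2\le D$, and $|\hat f(t)|\le1-c$ for $t\ne0$, where $c=c(D)>0$. A sum of $s\ge2$ independent variables of this kind has density modulo 1 within $D(1-c)^{s-2}$ of 1.*

The first bound follows from Parseval's identity. For the second, $|\hat f(t)|=\mathbb E\cos2\pi(tX-\alpha)$ for some $\alpha$, and $\|tX-\alpha\|\ge1/(4D)$ with probability at least $1/2$. The last claim follows by Fourier inversion, with the Cauchy–Schwarz inequality applied to two of the factors.

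**Lemma 2.** *Let $0<\eta\le1$ and $m=\lceil2/\eta^2\rceil$. Suppose that $X$ takes finitely many values and that $\sum_{t=1}^m|\mathbb Ee^{2\pi itX}|<1/4$. Then for every real $x$, some value of $X$ satisfies $\iota(x+X)\le\eta$.*

PROOF: The Fejér kernel satisfies
$$\psi(y)=\sum_{|t|<m}\Big(1-\frac{|t|}m\Big)e^{2\pi ity}=\frac{\sin^2\pi my}{m\sin^2\pi y}\le\frac1{4m\|y\|^2}.$$
By hypothesis, $\mathbb E\psi(x+X+\eta/2)>1/2$. Hence some value of $X$ has $\|x+X+\eta/2\|<\eta/2$. □

Fix an integer $\tau\ge1$ and a number $0<\eta\le1/N$. With a sufficiently large absolute constant $C_0$, set
$$m=\lceil2/\eta^2\rceil,\qquad n=\lceil C_0\rho^4\tau^2\ln(1/\eta)\rceil,\qquad \delta_0=\frac1{48\rho^2\tau}. \tag{5}$$
A *trimming set* is a set of $n$ products that lie among at most $\tau n$ consecutive products.

An instance is *$(\tau,\eta)$-regular* if the following holds for every processing time $q$, every integer $1\le t\le m$, and every run of at most $\tau n$ consecutive products: fewer than $n/2$ products of the run have $\|tqd_j\|<\delta_0$. Regularity can be tested in time polynomial in $1/\eta$.

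**Lemma 3.** *An instance of Model A is $(\tau,\eta)$-regular with probability at least $1-\eta^2$. In a regular instance, for every trimming set $T$, processing time $q$ and real $x$, some $T'\subseteq T$ satisfies $\iota(x+q\,d(T'))\le\eta$.*

PROOF: Fix $q$, $t$ and a run. By Remark 1, the expected number of products with $\|tqd_j\|<\delta_0$ is at most $4\rho^2\delta_0\tau n=n/12$. By Chernoff's bound, this number reaches $n/2$ with probability at most $2^{-n/2}$. There are at most $N$ maximal runs, so the total probability of failure is at most $N^2m2^{-n/2}\le\eta^2$.

Now let $T'$ be a uniformly random subset of $T$. Since $|\cos\pi y|\le e^{-4\|y\|^2}$, for $1\le t\le m$ we have
$$\big|\mathbb Ee^{2\pi itq\,d(T')}\big|=\prod_{j\in T}|\cos\pi tqd_j|\le e^{-2n\delta_0^2}<\frac1{4m}.$$
Lemma 2 completes the proof. □

The next procedure applies to a regular instance. Its input is a list of lines $a,\dots,b$ with decreasing cycle times and a set $U$ of products. Each product of $U$ has a specified *entry line* in this list that is slow enough for it.

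Algorithm **Sweep**

*Step 0:* Start with an empty pool.

*Step 1:* For $l=b,b-1,\dots,a+1$, add to the pool the products that enter at $l$. If the pool contains a trimming set $T$, then *fill* line $l$: assign to it all pooled products outside $T$, together with a subset of $T$ that makes its idle capacity at most $\eta$. Otherwise delete line $l$. Carry the unassigned products to line $l-1$.

*Step 2:* Assign all remaining products of $U$ to line $a$.

At most $n$ products are carried from a filled line. The total idle capacity of the resulting lines is less than $N\eta+1$.

## 3 Lower Bounds on FMD2

This section concerns Model U. We consider only designs in which each cycle time is the processing time of the line's pivot. Except in §3.3, we label the products in the order in which they were drawn, so that the pairs $(p_j,d_j)$ are independent and identically distributed.

### 3.1 Counting Designs

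Fix a set $\Pi$ of $L$ pivots, all processing times, and all demands outside $\Pi$. The pacing loss of an assignment to these pivots is then determined. The idle capacities of its lines depend on distinct pivot demands, so they are independent. By Remark 1,
$$\Pr(I\le y)\le\frac{(2\rho^2y)^L}{L!}. \tag{6}$$
For $\beta>0$ and $j\notin\Pi$, let
$$\Sigma_j=\sum_{i\in\Pi:\ p_i\ge p_j}e^{-\beta d_j(p_i-p_j)}.$$
The product of the $\Sigma_j$ is the sum of $e^{-\beta P}$ over all assignments to $\Pi$. Therefore
$$\#\{\text{assignments to }\Pi\text{ with }P\le y\}\le e^{\beta y}\prod_{j\notin\Pi}\Sigma_j. \tag{7}$$
Given only the processing times of the pivots, the $\Sigma_j$ are independent. Integrating over $p_j$ shows that each has mean at most $\rho L/(\beta\Delta)$.

**Lemma 4.** *Let $1\le L_1=o(N)$. With high probability, every design with at most $L_1$ lines has $P\ge\Delta N/(8\rho L_1)$.*

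PROOF: Fix the pivots and their processing times. Each other product falls within $\Delta/(4L_1)$ below some pivot with probability at most $1/4$. Except with probability $e^{-\Omega(N)}$, at least $N/2$ products do not. Each of these contributes at least $\Delta/(4\rho L_1)$ to $P$. There are only $e^{o(N)}$ sets of at most $L_1$ pivots. □

The next lemma shows that no placement of pivots improves on equal spacing.

**Lemma 5.** *Let $Q$ be a multiset of $L$ points in an interval of length $\Delta$, and let $b>0$. If $p$ is uniform on the interval, then*
$$\mathbb E\ln\sum_{q\in Q,\ q\ge p}e^{-b(q-p)}\le-\ln\Big(2\sinh\frac{b\Delta}{2L}\Big).$$

PROOF: Extend $Q$ periodically with period $\Delta$. This only increases the sum. Let $y(p)$ be the logarithm of the extended sum. The function $y$ is periodic and has slope $b$ between points.

At the $l$th point, $y$ drops from $y_l^+$ to $y_l^-$, where $e^{y_l^+}-e^{y_l^-}=1$. Coincident points are treated as successive drops. With $s_l=y_l^+-y_l^-$, this gives
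$$\frac{y_l^++y_l^-}2=-\ln\big(2\sinh(s_l/2)\big).$$
Periodicity of $y$ and of $y^2$ yields $\sum_ls_l=b\Delta$ and
$$b\int y\,dp=\frac12\sum_l\big((y_l^+)^2-(y_l^-)^2\big)=-\sum_ls_l\ln\big(2\sinh(s_l/2)\big),$$
where the integral is over one period. The function $s\ln(2\sinh(s/2))$ is convex, since its second derivative is $(2\sinh s-s)/(4\sinh^2(s/2))$. Jensen's inequality gives the result. □

### 3.2 The Logarithmic Bound

**Proposition 1.** *Under the hypotheses of Theorem 2, let $\kappa=\kappa(\gamma)$ and $0<\delta<\kappa$. With high probability, $Z>V+(\kappa-\delta)\ln N$.*

PROOF: Call a design *cheap* if it costs at most $V+(\kappa-\delta)\ln N$. A cheap design has $P,I\le\kappa\ln N$. Write $u=L\ln N/N$.

By Lemma 4, with high probability no cheap design has $u\le u_0=\Delta/(9\rho\kappa)$. Uniformly for $u>u_0$,
$$\binom NL\frac{(2\rho^2\kappa\ln N)^L}{L!}\le\Big(\frac{O(\ln^3N)}N\Big)^L\le e^{-(1-o(1))uN}. \tag{8}$$

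*Case I: $u\ge u_1$, where $u_1$ is a large constant.*

Take $\beta=L/(2\kappa)$. By (6)–(8), the expected number of cheap designs with $L$ lines is at most
$$e^{uN/2}\max\{1,2\rho\kappa/\Delta\}^N e^{-(1-o(1))uN}.$$
This is at most $e^{-N}$ if $u_1$ is large enough.

*Case II: $u_0<u<u_1$.*

Choose $\theta$ with $H(\theta)=u$. These values of $\theta$ lie in a fixed compact subset of $(0,\infty)$. We have $FL=(\gamma u+o(1))\ln N$. By (3) and (4), a cheap design therefore satisfies, for large $N$,
$$P\le y:=\Big(\frac{\Delta\Lambda'(\theta)}u-\frac\delta2\Big)\ln N.$$

Fix a small $\varepsilon>0$. To the processing times of the pivots add $L_0=\lceil\varepsilon L\rceil$ auxiliary points, spaced $\Delta/L_0$ apart and starting at the top of the interval. Put $\beta=\theta(L+L_0)/\Delta$. Define $\widetilde\Sigma_j\ge\Sigma_j$ by including the auxiliary points in the sum.

Given the processing times of the pivots, the $\widetilde\Sigma_j$ are independent and identically distributed, and
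$$\widetilde\Sigma_j\ge e^{-\theta\rho(1+1/\varepsilon)},\qquad \mathbb E\widetilde\Sigma_j\le\rho/\theta,\qquad \mathbb E\ln\widetilde\Sigma_j\le-\Lambda(\theta).$$
The last inequality is Lemma 5 with $b=\beta d_j$. The first two bound $\mathbb Ee^{|\ln\widetilde\Sigma_j|}$ by a constant. Bernstein's inequality now gives
$$\sum_{j\notin\Pi}\ln\widetilde\Sigma_j\le(N-L)\big(-\Lambda(\theta)+\varepsilon\big), \tag{9}$$
except with probability $e^{-cN}$, where $c>0$ does not depend on $N$, $L$ or $\Pi$. This case involves $e^{o(N)}$ pivot sets. With high probability, all of them satisfy (9).

Condition (9) does not involve the demands of the pivots, so (6) still applies. By (6)–(9), the expected number of cheap designs with $L$ lines whose pivots satisfy (9) is at most
$$\exp\Big\{N\Big[\theta\Lambda'(\theta)-\frac{\theta u\delta}{2\Delta}-\Lambda(\theta)-u+O(\varepsilon)+o(1)\Big]\Big\}.$$
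Since $\theta\Lambda'(\theta)-\Lambda(\theta)=u$, this is $e^{-\Omega(N)}$ for small $\varepsilon$. Summing over $L$ in both cases completes the proof. □

### 3.3 Sequential Assignment and Demand Splitting

We now prove parts i) and iii) of Corollary 1. Part ii) is the case $F=0$ of Theorem 2.

For i), scan the products in the order $j=N,\dots,2$, adding $d_j$ to a pool of unassigned demand. If the pool holds $D$ units, open a line with cycle time $p_j$ and $\lfloor p_jD\rfloor$ fully loaded machines. Fewer than $1/p_j\le\rho$ units remain in the pool. Finally, put all remaining demand on a line with cycle time $p_1$. The pacing loss is at most $\rho\Delta$, and only the last line has idle capacity. The optimal value of **FMD1** thus lies between $V$ and $V+\rho\Delta+1$.

For iii), Lemma 4 gives $P=\Omega(N^{1/3})$ for all designs with at most $N^{2/3}$ lines. For $L>N^{2/3}$, there are at most $\binom NL$ sequential designs with $L$ lines. By (6), the expected number of them with $I\le cN^{1/3}$ is at most
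$$\Big(\frac{2e^2\rho^2cN^{4/3}}{L^2}\Big)^L\le2^{-L}$$
for a small constant $c$. Summing over $L>N^{2/3}$ proves the claim. □

## 4 Heuristic Algorithms

### 4.1 Rounding the Fractional Bound

**Proposition 2.** *Let $\rho$ be fixed. With high probability, a design of the following cost can be found in polynomial time:*

*i) at most $LB1+O(\log N)$ in Model A;*

*ii) at most $LB1+O(1)$ in Model U, if $F\ge N^{c-1}$ for a fixed $c\in(0,1]$.*

PROOF: Take a design that attains $LB1$, with distinct cycle times and every product at home.

For i), apply **Sweep** to all its lines, with $\tau=1$ and $\eta=1/N$. Each product enters at its home. A carried pool consists of at most $n$ products left by the last filled line and a run of fewer than $n$ consecutive products. The workload therefore rises by at most $2n\rho^2=O(\log N)$, and the idle capacity is less than 2. Each subset required by **Sweep** is found among $2^n=N^{O(1)}$ candidates.

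For ii), Chernoff's bound gives a constant $C$ such that, with high probability,
$$p_i-p_j\le C(j-i+\ln N)/N\quad\text{for all }i<j,$$
and $p_i-p_j\ge(j-i)/(CN)$ whenever $j-i\ge C\ln N$.

Let line $l$ have $k_l$ products. Cutting it in half does not reduce the fractional cost, so $k_l=O(\sqrt{FN})$. Merging line $l+1$ into line $l$ does not reduce that cost either, so $F\le\rho Ck_{l+1}(k_l+\ln N)/N$. Hence every line except the first has $\Omega(N^{c/2})$ products.

Put $s=\lceil N^{c/3}\rceil$ and $\sigma=s^{-1/3}$. By Hoeffding's inequality, the following holds with high probability for every run of $s$ products, every processing time $q$ and every $1\le t\le2N^2$: the average of $e^{2\pi itqd_j}$ over the run is within $\sigma$ of $\hat f_q(t)=\mathbb Ee^{2\pi itqd}$.

Take $r$ disjoint runs of length $s$ on a line, and choose one product uniformly from each. Remark 2 gives a constant $c'>0$ such that, for large $N$,
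$$\sum_{t=1}^{2N^2}\big(|\hat f_q(t)|+\sigma\big)^r\le2N^2(2\sigma)^r+8\rho^2(1-c')^{r-2}.$$
Here we have separated the terms with $|\hat f_q(t)|\le\sigma$ from the others. The right side is less than $1/4$ for a large constant $r$.

Now process the lines from the fastest to the second slowest. By Lemma 2, each can pass $r$ of its original products to the next slower line so as to leave idle capacity at most $1/N$, whatever it has itself received. The workload rises by at most $r\rho\Delta$, and the idle capacity is less than 2. □

### 4.2 A Sampling Algorithm

To reach the constant $\kappa$, a product must be allowed to pass several lines before it is assigned. The weights in (7) suggest that it should pass each line with probability $e^{-\theta d_j}$.

For the rest of §4 we work in Model U. Fix $\theta>0$, a number $x$ with $xH(\theta)>1$, and a positive integer $M$. Put
$$k=\lceil x\ln N\rceil,\qquad \bar z=e^{-\theta/\rho},\qquad k_1=\lceil k/(1-\bar z)\rceil.$$
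Let $n=O(\ln N)$ be given by (5) with $\tau=1$ and $\eta=1/N$.

Scan the products from fastest to slowest and divide them into *rounds*. A round consists of $M$ groups followed by $n$ *closing* products. The first group has $k_1$ *free* products followed by a pivot. Every other group has $k$ free products followed by a pivot. A round receives a set $\mathcal C$ of at most $n$ unassigned products from the preceding round. Initially $\mathcal C$ is empty.

Algorithm **SampleLines** (one round)

*Step 0:* Start with an empty pool and set $r=1$.

*Step 1:* Add the free products of group $r$ to the pool. Let $\mu_r$ be the distribution on subsets of the pool that includes each product $j$ independently with probability $1-e^{-\theta d_j}$. Call $S$ *acceptable* if the line containing $S$, the $r$th pivot and, when $r=1$, the set $\mathcal C$ has idle capacity at most $1/N$.

*Step 2:* Draw up to $\lceil N\ln N\rceil$ independent sets from $\mu_r$. If none is acceptable, go to Step 3. Otherwise open the line of the first acceptable set $S_r$ and remove $S_r$ from the pool. If $r<M$, increase $r$ and go to Step 1. If $r=M$, go to Step 3.

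*Step 3:* Open a line with the processing time of the slowest closing product as its cycle time. Assign to it all unassigned products of $\mathcal C$ and of the $M$ groups, and the subset of closing products that minimizes its idle capacity. The other closing products form the next set $\mathcal C$.

Whatever remains after the last complete round is put on one line with cycle time $p_1$. The running time is polynomial.

### 4.3 Analysis of the Sampling Algorithm

Consider one round. Condition on all processing times and on everything in earlier rounds. The estimates below are uniform in this conditioning. The parameters $\theta,x,M$ are fixed as $N\to\infty$.

Acceptance of a set biases the demands that remain in the pool. We therefore first study an *ideal process*, in which $S_r$ is a single draw from $\mu_r$, acceptable or not. In that process the free products behave independently of one another and of the pivot demands. Let $a_r$ be the $\mu_r$-measure of the acceptable sets.

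**Lemma 6.** *In the ideal process, $\Pr(a_r<1/(2N))=o(1)$ for each $r\le M$.*

PROOF: Given the demands and the pool, let $S$ and $S'$ be independent draws from $\mu_r$. The variable $-\ln\mu_r(S)$ is a sum of $O(\ln N)$ independent bounded terms, one for each free product. With $z=e^{-\theta d}$, its mean is
$$\mathbb E\Big[\Big(k_1z^{r-1}+k\sum_{i=0}^{r-2}z^i\Big)\big(-z\ln z-(1-z)\ln(1-z)\big)\Big]\ge kH(\theta),$$
by (2) and the choice of $k_1$.

Choose $\varepsilon>0$ with $xH(\theta)>1+2\varepsilon$, and call $S$ *light* if $\mu_r(S)\le N^{-1-\varepsilon}$. By Chebyshev's inequality, $S$ is light with probability $1-o(1)$. Lightness does not involve the pivot demand. Remark 1, applied to that demand, gives
$$\Pr(S\text{ is acceptable and not light})=o(1/N). \tag{10}$$

Next condition on which products belong to the pool, to $S$ and to $S'$. The demands remain independent. Their densities remain bounded by a constant, because each possible membership pattern of a product has probability bounded below, uniformly in its demand.

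With probability $1-o(1)$, both $S\setminus S'$ and $S'\setminus S$ have at least $\sqrt k$ members. Group $r$ alone supplies this many. In that event, apply Remark 2 to the two disjoint sums. It shows that $S$ is acceptable with conditional probability $(1+o(1))/N$, and that both sets are acceptable with conditional probability $(1+o(1))/N^2$.

Whenever $S\ne S'$, the latter probability is $O(N^{-2})$. To see this, suppose that $j\in S\setminus S'$. Integrate first over $d_j$, which affects only $S$, and then over the pivot demand. Consequently,
$$\Pr(S\text{ acceptable})\ge\frac{1-o(1)}N,\qquad \Pr(S,S'\text{ acceptable},\ S\ne S')\le\frac{1+o(1)}{N^2}. \tag{11}$$

Let $a\le a_r$ be the $\mu_r$-measure of the sets that are both acceptable and light. By (10) and (11), $\mathbb Ea\ge(1-o(1))/N$. Remark 1 gives $\mathbb Ea\le2\rho^2/N$. Separating the terms with $S=S'$, we obtain
$$\mathbb Ea^2\le\frac{1+o(1)}{N^2}+N^{-1-\varepsilon}\,\mathbb Ea\le\frac{1+o(1)}{N^2}.$$
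Thus $\mathbb E(Na-1)^2\to0$, and the lemma follows. □

In the actual algorithm, say that group $r$ *succeeds* if it is reached, $a_r\ge1/(2N)$, and an acceptable set is drawn.

**Lemma 7.** *With probability $1-o(1)$, all $M$ groups succeed and, for every $r\le M$, the demand left in the pool after group $r$ is at most*
$$k\,\mathbb E\frac{dz}{1-z}+\rho k_1\bar z^{\,r}+k^{2/3}. \tag{12}$$

PROOF: Given all demands, the probability that the first $r$ groups succeed and select $S_1,\dots,S_r$ is at most
$$\prod_{i=1}^r2N\,\mu_i(S_i)\,\mathbf 1\{S_i\text{ is acceptable}\}.$$
For fixed free demands and fixed sets, the $i$th indicator depends only on the demand of the $i$th pivot. Its mean is at most $2\rho^2/N$.

Let $\mathcal E$ be an event determined by the free demands, the sets $S_1,\dots,S_r$, and the demands of the later pivots. Integrating over the first $r$ pivot demands gives
$$\Pr(\text{the first }r\text{ groups succeed, and }\mathcal E)\le(4\rho^2)^r\,\Pr\nolimits_{\rm ideal}(\mathcal E). \tag{13}$$

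Apply (13) and Lemma 6 to $\mathcal E=\{a_{r+1}<1/(2N)\}$, for $0\le r<M$. When $a_{r+1}\ge1/(2N)$, all draws fail with probability at most $N^{-1/2}$. Since $M$ is fixed, all groups succeed with probability $1-o(1)$.

In the ideal process, the demand left after group $r$ has mean
$$\mathbb E\Big[d\Big(k_1z^r+k\sum_{i=1}^{r-1}z^i\Big)\Big]$$
and variance $O(k)$. It therefore exceeds (12) with probability $o(1)$. A second use of (13) completes the proof. □

PROOF OF THEOREM 2: Let $X_t$ be the total demand of the products with index above $t$ that are assigned to lines with cycle time at least $p_t$. Then
$$P=\sum_{t=1}^{N-1}(p_t-p_{t+1})X_t.$$
We bound the mean of $X_t$, conditionally on all processing times. In what follows, the constants in $O(\cdot)$ do not depend on $M$.

We always have $X_t=O(Mk)$, so the exceptional event of Lemma 7 contributes $o(k)$ to this mean. Consider the position just after the first $i$ products of group $r+1$, where $0\le i\le k$ and $1\le r<M$. Here the mean of $X_t$ is at most the quantity (12), plus $i\,\mathbb Ed+o(k)$. By (2), the average of these bounds over $i$ is
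$$k\big(\Lambda'(\theta)+O(\bar z^{\,r})+o(1)\big).$$
The first group and the closing products account for $O(k)$ further positions. At each of them the mean of $X_t$ is $O(k)$. Our bounds for one round thus sum to at most
$$Mk^2\big(\Lambda'(\theta)+O(1/M)+o(1)\big).$$

These bounds do not depend on the processing times, and each gap $p_t-p_{t+1}$ has mean $\Delta/(N+1)$. There are at most $N/(Mk)$ complete rounds, and the final remainder contributes $o(1)$. Hence
$$\mathbb EP\le\big(x\Delta\Lambda'(\theta)+O(1/M)+o(1)\big)\ln N.$$

The number of lines is at most $(1+1/M)N/k+1$. By Lemma 3, with probability at least $1-N^{-2}$ every line except the last has idle capacity at most $1/N$. So $\mathbb EI\le3$. By (4), the expected cost is at most
$$\mathbb EV+\Big(x\Delta\Lambda'(\theta)+\frac\gamma x+O(1/M)+o(1)\Big)\ln N.$$
Choose $\theta$ to attain (3), then $x$ close to $1/H(\theta)$, and then $M$ large. This proves the assertion about the algorithm.

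Finally, let $W_N=(Z-V)/\ln N\ge0$. We have shown that $\limsup\mathbb EW_N\le\kappa(\gamma)$. Proposition 1 gives $\mathbb E\max\{\kappa(\gamma)-W_N,0\}\to0$. Together these imply $\mathbb E|W_N-\kappa(\gamma)|\to0$. □

## 5 An Exact Algorithm

We return to Model A. By Lemma 1, it is enough to show that some optimal design has small width.

### 5.1 The Width of an Optimal Design

The natural approach is to rebuild, with **Sweep**, a stretch of lines that many products cross. The difficulty is that the products on those lines were selected by an optimal solution, so they are no longer random. We overcome it by bounding the damage to the trimming sets in terms of the width itself.

**Proposition 3.** *Suppose that all data lie in $[1/\rho,\rho]$ and that distinct processing times differ by at least $g$, where $0<g\le1$. Set*
$$K=\lfloor\log_2(\rho/g)\rfloor+1,\qquad J=\lceil9\rho^2K\rceil,\qquad \tau=8KJ+1,\qquad \eta=g/N,$$
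*and define $n$ by (5). If the instance is $(\tau,\eta)$-regular, then for every $F\ge0$ some optimal design has width at most $\tau n$.*

PROOF: Among the optimal designs with distinct cycle times, take one of least workload. Let its width be $Y=|\mathcal B_t|>0$, and put
$$R=n+\frac Y{\tau-1}.$$

We first record a density property.

(∗) *If at most $Y$ products are removed from a run of consecutive products, and at least $R$ remain, then the remainder contains a trimming set.*

To see this, cut the run into pieces of length $\tau n$, the last possibly shorter. Suppose that each piece retains fewer than $n$ products. Each full piece then loses more than $(\tau-1)n$ products, so there are at most $Y/((\tau-1)n)$ full pieces. Fewer than $R$ products remain, a contradiction.

For $j\in\mathcal B_t$, the difference $q_{l(j)}-q_{h(j)}$ lies in $[g,\rho]$. Hence there are a number $w\ge g$ and a set $G\subseteq\mathcal B_t$ such that $|G|\ge Y/K$ and
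$$w\le q_{l(j)}-q_{h(j)}<2w,\qquad j\in G.$$
Since $q_{l(j)}\ge q_t>q_{h(j)}$, all these cycle times lie within $2w$ of $q_t$. We shall prove that
$$|G|\le JR+9\rho^2R+\frac{2\rho^2Y}J. \tag{14}$$

Divide $(q_t-2w,q_t)$ into $J$ equal subintervals. Call a subinterval *crowded* if it contains $q_{h(j)}$ for at least $R$ products $j\in G$. If none is crowded, then $|G|<JR$ and (14) holds.

Otherwise, let $s,\dots,b$ be the lines whose cycle times lie in the lowest crowded subinterval. Put $a=\min_{j\in G}l(j)$. Then
$$a\le t<s\le b,\qquad q_a-q_b\le4w,\qquad q_s-q_b\le2w/J,$$
and at most $JR$ members of $G$ have $h(j)>b$.

Let $U\supseteq G$ be the set of products on lines $a,\dots,b$. Reassign them by **Sweep**, giving $j$ the entry line $\bar h(j)=\min\{h(j),b\}$. Let $\Phi_{\rm old}$ and $\Phi_{\rm new}$ be the workloads of $U$ before and after, and put $\Phi_0=\sum_{j\in U}d_jq_{\bar h(j)}$.

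Every $j\in U$ has $l(j)\le\bar h(j)$. Counting only the members of $G$ with $h(j)\le b$, we get
$$\Phi_{\rm old}-\Phi_0\ge(|G|-JR)\,w/\rho. \tag{15}$$

Next we bound the pools carried by **Sweep**. For $a\le l\le l'\le b$, let $U(l,l')$ be the set of products in $U$ whose homes lie between $l$ and $l'$, inclusive. The set of *all* products with such homes is a run. Those missing from $U$ belong to $\mathcal B_{a-1}$, so there are at most $Y$ of them. By (∗), the set $U(l,l')$ contains a trimming set whenever it has at least $R$ members. This has three consequences.

i) The set $U(s,b)$ has at least $R$ members. So the first line to be filled has index at least $s$.

ii) Before any line is filled, the pool carried from line $l$ consists of $U(l,b)$ and some members of $\mathcal B_b$. It contains no trimming set, so it has fewer than $R+Y$ products.

iii) After that, a carried pool consists of at most $n$ products left by the most recently filled line, together with at most one set $U(l,l')$ that contains no trimming set. It has at most $n+R\le2R$ products.

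Carrying one product from line $l$ to line $l-1$ adds at most $\rho(q_{l-1}-q_l)$ to the workload. By i), the pools in ii) are carried over a total distance of at most $q_s-q_b$. Therefore
$$\Phi_{\rm new}-\Phi_0\le\rho\Big(2R\cdot4w+Y\cdot\frac{2w}J\Big). \tag{16}$$

The rebuilt lines use fewer than $\Phi_{\rm new}+N\eta+1$ machines, and the old lines used at least $\Phi_{\rm old}$. Suppose that $\Phi_{\rm new}+N\eta\le\Phi_{\rm old}$. Since both numbers of machines are integers, the new number is at most the old one. No line has been added, so the new design is also optimal. It has a smaller workload, contrary to our choice. Hence
$$\Phi_{\rm old}<\Phi_{\rm new}+N\eta\le\Phi_{\rm new}+w.$$
Combining this with (15) and (16) gives
$$|G|-JR<8\rho^2R+\frac{2\rho^2Y}J+\rho,$$
which implies (14).

Finally, multiply (14) by $K$ and use the definitions of $J$, $R$ and $\tau$:
$$Y\le K|G|\le2KJR+\frac Y4=2KJn+\frac Y2.$$
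Thus $Y\le4KJn\le\tau n$. □

### 5.2 Arbitrary Processing Times

It remains to remove the assumption that the processing times are separated. Choose a number $g$ that divides the length of $[1/\rho,\rho]$ and satisfies
$$\frac1{8\rho^5N^4}\le g\le\frac1{4\rho^5N^4}.$$
Let $p^-$ and $p^+$ be obtained by rounding the processing times down and up to the grid $1/\rho+g\mathbb Z$. Write $Z(p,d)$ for the optimal value as a function of the data.

**Lemma 8.** *With probability at least $1-1/(2N)$, we have $Z(p^-,d)=Z(p^+,d)$.*

PROOF: Put $\zeta=\rho^2g$. Since $p_j^+\le(1+\rho g)p_j^-$, formula (1) gives
$$Z(p^-,d)\le Z(p^+,d)\le Z(p^-,d+\zeta\mathbf 1).$$
For demands at most $\rho+1$, every solution has at most $N$ lines and at most $2\rho^2N$ machines. So $Z$ takes at most $2\rho^2N^2$ values.

Increase the demands by $\zeta$ one at a time. With the other demands fixed, $Z$ is a nondecreasing function of $d_j$ with fewer than $2\rho^2N^2$ jumps. The $j$th increase changes $Z$ only if $d_j$ lies within $\zeta$ below a jump. This has probability at most $2\rho^3N^2\zeta$. The sum over $j$ is $2\rho^5N^3g\le1/(2N)$. □

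Algorithm **ExactDesign**

*Step 0:* Compute $p^-$, $p^+$ and the parameters of Proposition 3.

*Step 1:* Test both rounded instances for $(\tau,\eta)$-regularity. If either fails, go to Step 3.

*Step 2:* Solve both by the shortest path method of Lemma 1, with $Y=\tau n$. If the two values agree, return the partition found for $p^+$ and stop.

*Step 3:* Solve the original instance by complete enumeration.

PROOF OF THEOREM 1: By Proposition 3, Step 2 solves both rounded instances optimally. If their values agree, the partition found for $p^+$ costs at most
$$Z(p^+,d)=Z(p^-,d)\le Z(p,d)$$
in the original instance. The output is therefore always optimal.

By Lemmas 3 and 8, Step 3 is reached with probability at most $2\eta^2+1/(2N)\le1/N$. Step 1 takes time polynomial in $\rho N$. We have $K=O(\log(\rho N))$, $\tau=O(\rho^2K^2)$ and $n=O(\rho^4\tau^2K)$. Hence $\tau n=O(\rho^{10}\log^7(\rho N))$, and Lemma 1 gives the stated running time. □

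**Remark 3.** *Some restriction on $\rho$ is needed.* The hard instances of Palekar and Raman (1993, Theorem 1) have polynomially bounded integer data before normalization. Lowering each demand by a sufficiently small random amount, of inverse polynomial size, changes none of the ceilings in (1). So Model A contains the NP-hard instances when $\rho$ may grow polynomially with $N$.

## 6 Conclusion

With bounded data and independent demands of bounded density, the multiline design problem is exactly solvable in quasi-polynomial time with high probability, whatever the processing times and costs. The reason is that a weak form of sequential assignment survives the prohibition of splitting. After a negligible rounding of the processing times, some optimal design moves only polylogarithmically many products across each boundary between lines.

These few moves matter. With uniform processing times, identically distributed demands and no line cost, they reduce the excess over the work content from at least order $N^{1/3}$ machines to $(\Delta/\theta_*+o(1))\ln N$.

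The results are asymptotic, and we report no computational experiments. The exponent in Theorem 1 is too large for direct use, and we do not know whether polynomial time suffices for exact solution. The sharp constant is established only when $NF/\ln^2N$ has a finite limit. For larger line costs we have only the upper bounds of Proposition 2 on the gap $Z-LB1$.
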